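\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Outliers with two moments]{Outliers of perturbed i.i.d. matrices with two moments: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A_n$ have i.i.d. entries with a fixed law of mean zero and variance one. For two classes of deterministic matrices $C_n$, a theorem of Han locates the outlier eigenvalues of $n^{-1/2}A_n+C_n$ and gives the limit in law of the reverse characteristic polynomial. We give a short, self-contained proof of this limit, and of the convergence of outliers in probability, for any $C_n$ with bounded Hilbert--Schmidt norm and convergent reverse characteristic polynomial. The perturbation is handled by one second moment bound and the Schwarz lemma. Han's theorem also asserts almost sure convergence, which depends on how the $A_n$ are coupled. We prove it for both of his classes when the $A_n$ are the corners of one infinite array, and show that it can fail when they are independent.
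\end{abstract}

\maketitle

\section{Introduction}

Let $A_n=(a_{ij})_{1\le i,j\le n}$ be a random matrix whose entries are independent copies of a fixed complex random variable $a$ with
\begin{equation}\label{moments}
\E[a]=0,\qquad \E[|a|^2]=1,
\end{equation}
and put $X_n=n^{-1/2}A_n$. By the circular law \cite{TV}, the empirical spectral distribution of $X_n$ tends to the uniform law on the unit disk $\D$.

The circular law leaves room for a few eigenvalues far from the disk. Under a finite fourth moment there are none \cite{BY}. Bordenave, Caputo, Chafa\"i and Tikhomirov \cite{BCCT} lowered the assumption to $2+\epsilon$ moments for symmetric laws. Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCGZ} then proved under \eqref{moments} alone that the spectral radius $\rho(X_n)$ tends to $1$ in probability, by finding the limit in law of $\det(\I-zX_n)$. They listed almost sure convergence as an open problem \cite[Section 1.1.6]{BCGZ}.

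Adding a deterministic matrix $C_n$ may create outliers. For entries with four moments and $C_n$ of bounded rank and norm, Tao \cite{Tao} showed that they lie near the eigenvalues of $C_n$ outside the disk; see also \cite{BC}. Han \cite[Theorem 1.2]{Han} removed the fourth moment for two classes of perturbations:
\begin{enumerate}
\item $C_n$ has a bounded number of nonzero entries, all uniformly bounded;
\item the entries of $C_n$ are uniformly $O(1/n)$.
\end{enumerate}
The objective of this paper is a simpler proof of that theorem. The results of \cite{Han} on products and on sparse matrices are not considered here.

We write $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, $[n]=\{1,\dots,n\}$, and $H(\D)$ for the holomorphic functions on $\D$ with locally uniform convergence. Set
\[
p_n(z)=\det(\I-zX_n),\quad c_n(z)=\det(\I-zC_n),\quad q_n(z)=\det(\I-z(X_n+C_n)).
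\]
Let $\tau=\E[a^2]$, and let $g_1,g_2,\dots$ be independent centered complex Gaussian variables with $\E|g_k|^2=1$ and $\E g_k^2=\tau^k$. Define
\[
F(z)=\sum_{k\ge1}g_k\frac{z^k}{\sqrt k},\qquad \kappa(z)=\sqrt{1-\tau z^2},\quad \kappa(0)=1.
\]
The series converges almost surely in $H(\D)$. (The denominator $k$ printed in \cite{Han} should read $\sqrt k$, as in \cite{BCGZ}.)

Suppose that $c_n\to c$ in $H(\D)$, so that $c(0)=1$. Call $\varrho>1$ \emph{admissible} if $c$ has no zero of modulus $1/\varrho$, and list with multiplicity the solutions $\theta_1,\dots,\theta_m$ of $c(1/\theta)=0$, $|\theta|>\varrho$. Let $\mathcal E_n(\varrho,\delta)$ be the event that $X_n+C_n$ has exactly $m$ eigenvalues of modulus greater than $\varrho$, and that they can be labelled so that $|\lambda_j-\theta_j|<\delta$ for all $j$.

\subsection{Finite second moment: convergence in law and in probability}

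\begin{theorem}\label{thm:law}
Assume \eqref{moments}. Let $C_n$ be deterministic, with $\sup_n\|C_n\|_{\HS}<\infty$ and $c_n\to c$ in $H(\D)$. Then $q_n$ converges in law in $H(\D)$ to $c\,\kappa\, e^{-F}$, and $\PP(\mathcal E_n(\varrho,\delta))\to1$ for every admissible $\varrho$ and every $\delta>0$.
\end{theorem}

The norm condition holds in classes (1) and (2), and for all perturbations of bounded rank and bounded operator norm. We claim no priority for the last case: bounded rank deformations are also the subject of the preprint \cite{HLN}, which we cite from memory.

The proof in \cite{Han} expands $\Tr(A_n+\sqrt nC_n)^k$ and bounds the mixed terms by graph counting, separately for each type of $C_n$. It also needs truncation and tightness for $q_n$, and the two trace lemmas of \cite{BCGZ}. We instead write
\begin{equation}\label{factor}
q_n(z)=c_n(z)\det(\I-zX_nR_n(z)),\qquad R_n(z)=(\I-zC_n)^{-1}.
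\end{equation}
This is the factorization of \cite{Tao} with the roles of the two matrices exchanged, so the only resolvent is deterministic. The map $B\mapsto\det(\I-X_nB)\in L^2$ is holomorphic, and it is bounded independently of $n$ on $\{\|B\|_{\HS}\le r\sqrt n\}$ for $r<1$. Since $\|R_n-\I\|_{\HS}=O(1)$, the Schwarz lemma lets us delete $R_n$ from \eqref{factor}. It remains to find the limit of $p_n$. This is the theorem of \cite{BCGZ}, which we reprove by a single count.

\subsection{Finite second moment: almost sure convergence}

In \cite{Han} the outliers are said to converge almost surely, but the argument there derives this from convergence in law, which gives only convergence in probability. The almost sure assertion needs a coupling. It is false for independent $A_n$ if $\E|a|^4=\infty$ (Remark \ref{rem:indep}). For the usual coupling it contains the open problem quoted above, and we prove it.

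\begin{theorem}\label{thm:as}
Assume \eqref{moments}, and let $A_n$ be the upper left corners of one infinite i.i.d. array. Let $C_n$ be deterministic with $c_n\to c$ in $H(\D)$. Suppose that for a fixed integer $M\ge 1$ and sets $J_n\subset[n]$ with $|J_n|\le M$,
\begin{equation}\label{weights}
|(C_n)_{ij}|\le Mw_iw_j,\qquad\text{where } w_i=\begin{cases}1,&i\in J_n,\\ n^{-1/2},&i\notin J_n.\end{cases}
\end{equation}
Then for every admissible $\varrho$ and every $\delta>0$, almost surely $\mathcal E_n(\varrho,\delta)$ holds for all large $n$.
\end{theorem}

Class (1) satisfies \eqref{weights} with $J_n$ the indices of the nonzero rows and columns, and class (2) with $J_n=\emptyset$. Letting $\varrho\downarrow1$ and $\delta\downarrow0$ along sequences, we see that the two theorems contain all of \cite[Theorem 1.2]{Han} for this coupling. Taking $C_n=0$ and using the circular law for the lower bound, we also get $\rho(X_n)\to1$ almost surely for this coupling.

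Sections \ref{sec:unperturbed} and \ref{sec:perturbation} prove Theorem \ref{thm:law}, and replace the arguments of \cite{Han} and \cite{BCGZ} together. Section \ref{sec:as} proves Theorem \ref{thm:as} and has no counterpart in those papers. Neither proof quotes a result from random matrix theory.

\section{Characteristic polynomial of an i.i.d. matrix with second moment}\label{sec:unperturbed}

Expanding the determinant gives
\begin{equation}\label{coeff}
p_n(z)=\sum_{k\ge0}P_kz^k,\qquad P_k=n^{-k/2}\sum_{\pi}(-1)^{\operatorname{cyc}(\pi)}\prod_i a_{i\pi(i)}.
\end{equation}
Here $\pi$ runs over the permutations of $k$-element subsets of $[n]$, and $\operatorname{cyc}(\pi)$ is the number of cycles. There are at most $n^k$ terms. Products over different sets of entries are orthonormal, so $\E|P_k|^2\le1$.

This use of orthogonality comes from \cite{BZ,BCGZ}, and the truncation below is that of \cite{BCGZ}. The difference is that we compute the moments of the $P_k$ directly, in the spirit of \cite{DG} and \cite[Theorem 2.11]{Coste}. Then $\kappa$ needs no separate argument, since it is just $1/\E e^{-F}$.

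\begin{lemma}\label{lem:limit}
Under \eqref{moments}, $p_n$ converges in law in $H(\D)$ to $p=\kappa e^{-F}$.
\end{lemma}

\begin{proof}
Suppose first that $a$ is bounded. Consider a mixed moment $\E[P_{k_1}^{(1)}\cdots P_{k_d}^{(d)}]$, where each superscript $(s)$ denotes either complex conjugation or no operation. Put $\tau_{st}=\E[a^{(s)}a^{(t)}]$ and $K=k_1+\dots+k_d$. Expand by \eqref{coeff} into a sum over $(\pi_1,\dots,\pi_d)$. In a nonzero term no entry occurs exactly once, so every index that is used lies in at least two domains. The terms in which some index lies in three or more domains use at most $(K-1)/2$ indices, and contribute $O(n^{-1/2})$.

In the other nonzero terms, $\pi_s$ and $\pi_t$ must agree on the intersection of their domains, and therefore permute it. Such a term amounts to a family of disjoint sets indexed by the pairs $s<t$, with a permutation of each set. Their sizes $m_{st}=m_{ts}$ satisfy $\sum_{t\ne s}m_{st}=k_s$. For given sizes there are $n(n-1)\cdots(n-K/2+1)$ terms. Each has expectation $\prod_{s<t}\tau_{st}^{m_{st}}$, and the sign is $+$ because every cycle occurs twice. Hence the moment converges to the coefficient of $z_1^{k_1}\cdots z_d^{k_d}$ in
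\[
\prod_{s<t}(1-\tau_{st}z_sz_t)^{-1}.
\]
Let the superscripts act on the coefficients of a power series. Then $\E[F^{(s)}(z)F^{(t)}(w)]=-\log(1-\tau_{st}zw)$, so $\kappa=\exp(-\frac12\E F^2)$ and
\[
\E\prod_sp^{(s)}(z_s)=\exp\Big(\sum_{s<t}\E[F^{(s)}(z_s)F^{(t)}(z_t)]\Big)=\prod_{s<t}(1-\tau_{st}z_sz_t)^{-1}.
\]
Thus all mixed moments of the coefficients of $p_n$ converge to those of $p$. The same follows for the formal logarithms, whose coefficients are universal polynomials in the original ones. The coefficients of $\log p=\log\kappa-F$ are jointly Gaussian, so the method of moments applies to them. Exponentiating, $(P_1,\dots,P_k)$ converges in law to the corresponding coefficients of $p$.

For general $a$, truncate, center and normalize to get a bounded variable $a'$ satisfying \eqref{moments}, with $\|a-a'\|_{L^2}$ as small as we like. Do this to every entry. Orthogonality and telescoping give $\|P_k-P_k'\|_{L^2}\le k\|a-a'\|_{L^2}$ for all $n$. The limiting law is continuous in $\tau$, so the convergence of coefficients extends to $a$. Finally,
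\[
\E\sup_{|z|\le r}\Big|\sum_{j>k}P_jz^j\Big|\le\frac{r^{k+1}}{1-r}\qquad(r<1)
\]
uniformly in $n$, so the convergence holds in $H(\D)$.
\end{proof}

\section{Perturbation by a matrix of bounded Hilbert--Schmidt norm}\label{sec:perturbation}

For an $n\times n$ matrix $B$ write $|B|_2=n^{-1/2}\|B\|_{\HS}$, so that $|z\I|_2=|z|$.

\begin{lemma}\label{lem:schwarz}
For each $r<1$ there is a constant $K_r$ with the following property. If $B,B'$ are deterministic, $|B|_2\le r$ and $|B'-B|_2\le(1-r)/2$, then
\[
\|\det(\I-X_nB')-\det(\I-X_nB)\|_{L^2}\le K_r|B'-B|_2.
\]
\end{lemma}

\begin{proof}
For any matrix $Q$, the Cauchy--Binet formula gives
\[
\det(\I-X_nQ)=\sum_k(-1)^k\sum_{|U|=|V|=k}\det (X_n)_{U,V}\det Q_{V,U}.
\]
Distinct minors of $X_n$ are orthogonal, and those of size $k$ have second moment $k!/n^k$. The sum of the $|\det Q_{V,U}|^2$ is the $k$-th elementary symmetric function of the eigenvalues of $QQ^*$, which is at most $(\Tr QQ^*)^k/k!$. Therefore
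\[
\E|\det(\I-X_nQ)|^2\le\sum_{k\ge0}|Q|_2^{2k}.
\]
We may assume $B'\ne B$. Put $T=(1-r)/(2|B'-B|_2)\ge1$. On $|t|\le T$, the $L^2$-valued polynomial $f(t)=\det(\I-X_n(B+t(B'-B)))$ has norm at most $K=(1-(1+r)^2/4)^{-1/2}$. By the Schwarz lemma, $\|f(1)-f(0)\|_{L^2}\le2K/T$.
\end{proof}

The second ingredient is an elementary form of Carleman's resolvent bound.

\begin{lemma}\label{lem:resolvent}
Under the assumptions of Theorem \ref{thm:law}, let $\Omega\subset\D$ be a compact set without zeros of $c$. Then $R_n(z)$ exists and has uniformly bounded operator norm for $z\in\Omega$ and $n$ large.
\end{lemma}

\begin{proof}
For large $n$, $|c_n|$ is bounded below on $\Omega$. Let $\nu_1\ge\dots\ge\nu_n$ be the singular values of $\I-zC_n$. Since $x\le e^{x-1}$,
\[
|c_n(z)|^2\|R_n(z)\|^2=\prod_{i<n}\nu_i^2\le e^{1+\|\I-zC_n\|_{\HS}^2-n}\le e^{1+2|\Tr C_n|+\|C_n\|_{\HS}^2}.
\]
This is bounded because $\Tr C_n=-c_n'(0)$ converges.
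\end{proof}

Call a closed disk $D\subset\D$ \emph{good} if $c$ has no zero on $\partial D$. The zeros of $q_n$ are the reciprocals of the nonzero eigenvalues of $X_n+C_n$. So $\mathcal E_n(\varrho,\delta)$ holds as soon as
\begin{equation}\label{count}
q_n\text{ has no zero on }\partial D\text{ and has as many zeros in }D\text{ as }c
\end{equation}
for finitely many good disks: the disk $\{|z|\le1/\varrho\}$ and a small disk around each $1/\theta_j$.

\begin{proof}[Proof of Theorem \ref{thm:law}]
Take $r<1$ such that $c$ has no zero on $|z|=r$. On this circle, Lemma \ref{lem:resolvent} gives
\[
|zR_n-z\I|_2=|z^2C_nR_n|_2=O(n^{-1/2}).
\]
By \eqref{factor} and Lemma \ref{lem:schwarz}, $\|q_n(z)-c_n(z)p_n(z)\|_{L^2}=O(n^{-1/2})$ uniformly on the circle. As $r$ can be taken arbitrarily close to $1$, Cauchy's formula shows that $q_n-c_np_n\to0$ in probability in $H(\D)$. With Lemma \ref{lem:limit} this gives $q_n-cp_n\to0$ in probability, and $q_n\to c\kappa e^{-F}$ in law.

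Let $D$ be good. Then $\min_D|p_n|$ converges in law to the strictly positive variable $\min_D|\kappa e^{-F}|$. Hence, with probability tending to one, $p_n$ has no zero in $D$ and $|q_n-cp_n|<|cp_n|$ on $\partial D$. Rouch\'e's theorem gives \eqref{count}.
\end{proof}

\begin{remark}\label{rem:indep}
If the $A_n$ are independent and $\E|a|^4=\infty$, then almost surely $\rho(X_n)>2$ infinitely often. To see this, put $u_n=\PP(|a|>4\sqrt n)$, so that $nu_n\to0$ and $\sum_n nu_n=\infty$. Write
\[
p_n(z)=(1-za_{11}/\sqrt n)\,\tilde p_n(z)+e_n(z),
\]
where $\tilde p_n$ collects the terms of \eqref{coeff} that avoid the index $1$, and $e_n$ those in which $1$ lies on a cycle of length at least two. The $k$-th coefficient of $e_n$ has second moment at most $k/n$, and $\tilde p_n\to p$ in law by Lemma \ref{lem:limit}. So with probability $1-o(1)$ we have $|e_n|<|\tilde p_n|$ on $|z|\le1/2$, and $|a_{ii}|\le4\sqrt n$ for all $i\ge2$. This event is independent of $a_{11}$. If it holds and $|a_{11}|>4\sqrt n$, then $p_n$ has a zero in $|z|<1/2$ by Rouch\'e's theorem. Replacing $1$ by any other index gives $n$ disjoint events, so $\PP(\rho(X_n)>2)\ge(1-o(1))nu_n$. Now apply the second Borel--Cantelli lemma.
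\end{remark}

\section{Almost sure convergence for the corners of an infinite array}\label{sec:as}

Throughout this section we work under the assumptions of Theorem \ref{thm:as}.

\subsection{An approximate inverse}

Consider sequences $\gamma=(i_1,\dots,i_{k+1})$ in $[n]$ with $i_1,\dots,i_k$ distinct. Call $\gamma$ a \emph{lasso} if $i_{k+1}\in\{i_1,\dots,i_k\}$, and a \emph{path} otherwise. For a matrix $Y$ put $Y_\gamma=\prod_{t=1}^kY_{i_ti_{t+1}}$, and let $E_\gamma$ be the matrix unit at position $(i_1,i_{k+1})$. Define
\[
S_k(Y)=\sum_{\text{paths}}Y_\gamma E_\gamma,\qquad L_k(Y)=\sum_{\text{lassos}}Y_\gamma E_\gamma,\qquad S_0(Y)=\I.
\]
Then $S_{k-1}(Y)Y=S_k(Y)+L_k(Y)$, and summing over $k$ gives
\begin{equation}\label{inverse}
\Big(\sum_{k=0}^{\ell-1}S_k(Y)\Big)(\I-Y)=\I-S_\ell(Y)-\sum_{k=1}^\ell L_k(Y).
\end{equation}
This identity is the first step of the lace expansion \cite{BS}, and matrices of self-avoiding paths were used for spectral estimates in \cite{Mas}. We will show that the right side is close to $\I$ for $Y=zX_nR_n(z)$.

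\subsection{Two estimates for multilinear sums}

For symmetric laws one can condition on the moduli of the entries, as in \cite{BCCT}. The following substitute works for every law. Fix $k\ge1$. For each entry $a_e$ of the array take further independent copies $a_e^1,\dots,a_e^k$, and let $\mathcal G$ be generated by the unordered samples $\{a_e,a_e^1,\dots,a_e^k\}$. Put
\[
b_e=a_e-\frac1k(a_e^1+\dots+a_e^k),\qquad s_e=\E[|b_e|^2\mid\mathcal G].
\]
Given $\mathcal G$, the $b_e$ are independent and centered, and each is uniform on a list of $k+1$ values. Hence $|b_e|^2\le(k+1)s_e$. The $s_e$ are i.i.d. with mean $1+1/k$. If $a_\gamma$ is a product of $k$ distinct entries, we write $s_\gamma$ for the corresponding product of the $s_e$; then $\E s_\gamma=(1+1/k)^k<3$. Finally, define the increasing function
\[
h_k(x)=\min(\Lambda_kx^2,\,x,\,\sqrt x),\qquad \Lambda_k=(12(k+1))^{2k}.
\]

Let $W=\sum_{\gamma\in\Gamma}\beta_\gamma a_\gamma E_\gamma$ be any finite sum in which $\beta_\gamma\in\mathbb C$, $a_\gamma$ is a product of $k$ distinct entries, and $E_\gamma$ is a matrix unit. Call $(\gamma_1,\dots,\gamma_4)$ \emph{even} if every entry occurs an even number of times in $a_{\gamma_1}\cdots a_{\gamma_4}$, and \emph{linked} if $\Tr(E_{\gamma_1}E_{\gamma_2}^*E_{\gamma_3}E_{\gamma_4}^*)\ne0$.

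\begin{lemma}\label{lem:norm}
Suppose that each monomial $a_\gamma$ occurs for at most $\mu$ indices $\gamma$, and that every even linked quadruple is contained in one of the sets $\Gamma_1,\dots,\Gamma_m\subset\Gamma$. Then for $0<\epsilon\le1$,
\[
\E(\|W\|-\epsilon)_+\le\epsilon^{-3}\sum_{v=1}^m\E h_k(\sigma_v),\qquad \sigma_v=\mu\sum_{\gamma\in\Gamma_v}|\beta_\gamma|^2s_\gamma.
\]
\end{lemma}

\begin{proof}
By multilinearity and Jensen's inequality, replacing every $a_e$ by $b_e$ does not decrease the left side. Do so, and take all expectations below conditionally on $\mathcal G$. Call $v$ \emph{heavy} if $\sigma_v>1/\Lambda_k$ and \emph{light} otherwise. Write $W=W'+W''$, where $W''$ collects the $\gamma$ that lie in some $\Gamma_v$ with $v$ heavy.

Orthogonality gives $\E\|W''\|_{\HS}^2\le u:=\sum_{v\text{ heavy}}\sigma_v$. Since $(y-\epsilon/2)_+\le\epsilon^{-1}\min(y^2,y)$ for $y\ge0$, and $\min(u,\sqrt u)$ is subadditive,
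\[
\E(\|W''\|-\epsilon/2)_+\le\epsilon^{-1}\min(u,\sqrt u)\le\epsilon^{-1}\sum_{v\text{ heavy}}h_k(\sigma_v).
\]

Next, $\E\|W'\|^4\le\E\Tr(W'W'^*)^2$. By Jensen's inequality again, we may subtract from each $b_e$ a conditionally independent copy. The new variables are symmetric and bounded by $2\sqrt{(k+1)s_e}$. Only even linked quadruples now contribute to the trace, and each of them lies in some $\Gamma_v$ with $v$ light. Introducing independent uniform signs $\xi_e$, with products $\xi_\gamma$, we obtain
\[
\E\|W'\|^4\le(4(k+1))^{2k}\sum_{v\text{ light}}\E\Big(\sum_{\gamma\in\Gamma_v}|\beta_\gamma|\sqrt{s_\gamma}\,\xi_\gamma\Big)^4\le\sum_{v\text{ light}}\Lambda_k\sigma_v^2.
\]
The last step is Bonami's inequality \cite{Bon}: a real multilinear polynomial $f$ of degree $k$ in independent uniform signs satisfies $\E f^4\le9^k(\E f^2)^2$. For light $v$ we have $\Lambda_k\sigma_v^2=h_k(\sigma_v)$. To finish, use $(y-\epsilon/2)_+\le\epsilon^{-3}y^4$, add the two bounds and average over $\mathcal G$.
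\end{proof}

The large constant $\Lambda_k$ is harmless, because only its logarithm survives summation over $n$.

\begin{lemma}\label{lem:reverse}
Let $V\ge0$ be integrable, let $\mathcal F_1\supset\mathcal F_2\supset\cdots$ be $\sigma$-fields, and put $V_n=\E[V\mid\mathcal F_n]$. Then $\sum_{n\ge1}\E h_k(V_n/n)\le10k^2\,\E V$.
\end{lemma}

\begin{proof}
Fix $x>0$ and $N$. Let $T$ be the largest $n\le N$ with $V_n>xn$, or $0$ if there is none. Since $\{T=n\}\in\mathcal F_n$,
\[
x\sum_{n\le N}\PP(V_n>xn)\le x\,\E T\le\sum_{n=1}^N\E[V_n;T=n]=\E[V;T\ge1]\le\E V.
\]
Let $N\to\infty$ and integrate against $h_k'(x)\,dx/x$. The total mass of this measure on $(0,\infty)$ is $2+\log\Lambda_k+1\le10k^2$.
\end{proof}

We apply this through the classical reverse martingale property of $U$-statistics \cite{Berk}. Fix a finite set $J$, and let the permutations of $[n]\setminus J$ act simultaneously on the rows and columns of $(s_{ij})$. Let $\mathcal F_n$ be generated by the invariant functions of this array. If all indices of $\gamma$ lie in $[n]$, then $\E[s_\gamma\mid\mathcal F_n]$ is the average of $s_{\gamma'}$ over the orbit of $\gamma$.

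\subsection{The unperturbed matrix}

\begin{lemma}\label{lem:lasso}
For every $0<r<1$, almost surely $\sum_{k\ge1}r^k\|L_k(X_n)\|\to0$.
\end{lemma}

\begin{proof}
We first claim that four lassos forming an even linked quadruple have a common vertex. Every vertex of a lasso has exactly one outgoing edge in it, so by evenness every vertex lies in $0$, $2$ or $4$ of the lassos. Suppose that none lies in all four. Because the quadruple is linked, $\gamma_2$ and $\gamma_3$ start at the same vertex. This vertex is in neither of the other two lassos, so $\gamma_2$ and $\gamma_3$ leave it by the same edge. Repeating the argument gives $\gamma_2=\gamma_3$. But $\gamma_1$ ends at the same vertex as $\gamma_2$, which thus lies in three lassos and hence in four. This contradiction proves the claim.

So Lemma \ref{lem:norm} applies to $L_k(X_n)$, $n\ge k$, with $\Gamma_v$ the set of lassos through $v\in[n]$. We may take $\mu=k$, since a lasso is determined by its monomial and its first vertex. All $\sigma_v$ have the same law. For $J=\{1\}$, the set $\Gamma_1$ consists of $k^2$ orbits, each of size at most $n^{k-1}$. Hence $\sigma_1\le\E[V\mid\mathcal F_n]/n$, where $V$ is $k$ times the sum of $s_\gamma$ over fixed orbit representatives with indices in $[k]$. As $\E V\le3k^3$ and $L_k(X_n)=0$ for $n<k$, Lemma \ref{lem:reverse} gives
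\begin{equation}\label{logsum}
\sum_{n\ge1}\frac1n\,\E(\|L_k(X_n)\|-\epsilon)_+\le30\,\epsilon^{-3}k^5.
\end{equation}

The matrices $L_k(A_n)$, padded with zeros, form a martingale in $n$, because a lasso through $n+1$ uses exactly one entry of row $n+1$. Let $\mathcal B_N$ be the event that $N^{-k/2}\|L_k(A_n)\|>2\epsilon k^7$ for some $k\ge1$ and some $n\le N$. By Doob's inequality,
\[
\PP(\mathcal B_N)\le\sum_{k\ge1}\frac{\E(\|L_k(X_N)\|-\epsilon)_+}{\epsilon k^7}.
\]
With \eqref{logsum} this shows that $\sum_N N^{-1}\mathbf 1_{\mathcal B_N}<\infty$ almost surely. Fix $\alpha\in(1,1/r)$. Since $\sum_{n\le N\le\alpha^2n}N^{-1}\to2\log\alpha>0$, for every large $n$ the event $\mathcal B_N$ fails for some $N\in[n,\alpha^2n]$. For such $n$,
\[
\sum_kr^k\|L_k(X_n)\|\le2\epsilon\sum_kk^7(\alpha r)^k.
\]
Let $\epsilon\downarrow0$ along a sequence.
\end{proof}

Since $S_n(X_n)=0$, this lemma and \eqref{inverse} already prove Theorem \ref{thm:as} for $C_n=0$.

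\subsection{Adding the perturbation}

\begin{lemma}\label{lem:compare}
Let $D$ be a good disk, $0<r<1$ and $\ell=\lfloor\log^2n\rfloor$. Almost surely, uniformly in $z\in\partial D$,
\[
\Delta_n(z):=r^\ell\|S_\ell(X_nR_n(z))\|+\sum_{k=1}^\ell r^k\|L_k(X_nR_n(z))-L_k(X_n)\|\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Let $\Omega\subset\D$ be a compact neighborhood of $\partial D$ without zeros of $c$. All estimates below are for large $n$, and are uniform in $z\in\Omega$ and $k\le\ell$. We have $\sum_iw_i^2\le M+1$, so Lemma \ref{lem:resolvent} applies. Put
\[
H=R_n-\I=zC_n+z^2C_nR_nC_n.
\]
Row $i$ and column $i$ of $C_n$ have Euclidean norm $O(w_i)$. Hence $|H_{ij}|\le Kw_iw_j$ for a constant $K\ge1$. Set $K_1=K^2(M+1)^2$. When bounding an expectation at a given $n$, we may enlarge $J_n$ and relabel the indices so that $J_n=J:=[M]$.

Substitute $X_nR_n=X_n+X_nH$ in $L_k$, and let $T\subset[k]$ be the set of steps at which $X_nH$ is chosen. This gives $L_k(X_nR_n)-L_k(X_n)=\sum_{T\ne\emptyset}W_{k,T}$, where
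\[
W_{k,T}=n^{-k/2}\sum_\gamma\Big(\prod_{t\in T}H_{j_ti_{t+1}}\Big)a_{i_1j_1}\cdots a_{i_kj_k}E_\gamma.
\]
Here $\gamma$ consists of a lasso $(i_1,\dots,i_{k+1})$, which determines $E_\gamma$, and free indices $j_t\in[n]$ for $t\in T$. For $t\notin T$ we set $j_t=i_{t+1}$. The $k$ entries in a monomial lie in different rows, so they are distinct.

Let $d=|T|$. A monomial determines $\gamma$ once $i_1$ and the $i_{t+1}$, $t\in T$, are chosen among its $k$ rows. So it occurs at most $\mu=k^{d+1}$ times. The squared modulus of the coefficient of $\gamma$ is at most
\[
\omega_\gamma=n^{-k}\prod_{t\in T}K^2w_{j_t}^2w_{i_{t+1}}^2,
\]
and
\begin{equation}\label{mass}
\sum_\gamma\omega_\gamma\le kK_1^d\,n^{-\max(1,\,d-1)}.
\end{equation}
Indeed, there are $k$ places at which a lasso can close, and each $j_t$, $t\in T$, contributes a factor at most $K^2(M+1)$. Among the $i_{t+1}$, $t\in T$, at least $\max(1,d-1)$ are distinct, and averaging over each distinct one contributes a factor at most $(M+1)/n$.

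\emph{Terms with $d\ge3$.} There are at most $k^d$ sets of size $d$. By orthogonality and \eqref{mass},
\[
\sum_{|T|\ge3}\big(\E\|W_{k,T}\|_{\HS}^2\big)^{1/2}\le k\sqrt n\sum_{d\ge3}(K_1k^3/n)^{d/2}=O(k^6/n).
\]

\emph{The remainder.} Expand $S_\ell(X_nR_n)$ in the same way, with paths in place of lassos and $T=\emptyset$ allowed. A monomial occurs at most $\ell^d$ times in each matrix entry, and the count above gives $\sum\omega_\gamma\le n(K_1/n)^d$. Hence
\[
\big(\E\|S_\ell(X_nR_n)\|_{\HS}^2\big)^{1/2}\le\sqrt n\sum_{d\ge0}(K_1\ell^3/n)^{d/2}\le2\sqrt n.
\]
As $r^\ell$ decays faster than any power of $n$, the quantity
\[
\Delta_n'=r^\ell\|S_\ell(X_nR_n)\|+\sum_{k\le\ell}r^k\sum_{|T|\ge3}\|W_{k,T}\|
\]
satisfies $\E(\Delta_n')^2=O(n^{-2})$.

\emph{Terms with $d=1,2$.} Under the permutations of $[n]\setminus J$, the $\gamma$ form at most $k(k+1)^M(k+M+2)^2$ orbits. To specify one, choose the closing place, the position or absence of each element of $J$ in the lasso, and the coincidences of the free indices. For $n\ge k+M+2$ these orbits have representatives that do not depend on $n$. The weight $\omega_\gamma$ is constant on each orbit, and its sum over an orbit is at most $kK_1^2/n$ by \eqref{mass}. Therefore
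\[
\mu\sum_\gamma\omega_\gamma s_\gamma\le\E[V\mid\mathcal F_n]/n,
\]
where $V$ is $k^4K_1^2$ times the sum of $s_\gamma$ over the representatives. Thus $\E V=O(k^{M+7})$, and $V$ depends on neither $n$ nor $z$. Lemma \ref{lem:norm} with the single set $\Gamma_1=\Gamma$, followed by Lemma \ref{lem:reverse}, gives
\[
\sum_n\sup_{z\in\Omega}\E(\|W_{k,T}\|-\epsilon)_+=O(\epsilon^{-3}k^{M+9}),
\]
where the sum is over the large $n$ for which $\ell\ge k$.

\emph{Conclusion.} Put
\[
Z_n=(\Delta_n')^2+\sum_{k\le\ell}r^k\sum_{1\le|T|\le2}(\|W_{k,T}\|-\epsilon)_+.
\]
We have shown that $\sum_n\sup_\Omega\E Z_n<\infty$. So the area integral $\int_\Omega Z_n$ tends to $0$ almost surely. Moreover
\[
\Delta_n\le\epsilon\Big(1+\sum_kk^2r^k\Big)+Z_n/\epsilon.
\]
Letting $\epsilon\downarrow0$ along a sequence gives $\int_\Omega\Delta_n\to0$ almost surely. Finally, $\Delta_n$ is a sum of norms of holomorphic matrix functions, so the mean value inequality bounds $\sup_{\partial D}\Delta_n$ by a constant times $\int_\Omega\Delta_n$.
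\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
Let $D$ be a good disk and choose $r<1$ with $D\subset\{|z|\le r\}$. For $z\in\partial D$ and $t\in[0,1]$, the matrix $Y=tzX_nR_n(z)$ satisfies
\[
\|S_\ell(Y)\|+\sum_{k=1}^\ell\|L_k(Y)\|\le\Delta_n(z)+\sum_{k\ge1}r^k\|L_k(X_n)\|.
\]
By Lemmas \ref{lem:lasso} and \ref{lem:compare}, almost surely the right side is less than $1$ on $\partial D$ for all large $n$. Then $\I-Y$ is invertible by \eqref{inverse}, so
\[
\det(\I-z(tX_n+C_n))=c_n(z)\det(\I-Y)\ne0\qquad(z\in\partial D,\ 0\le t\le1).
\]
By the argument principle, the number of zeros of this polynomial in $D$ does not depend on $t$. Hence $q_n$ has as many zeros in $D$ as $c_n$, which for large $n$ has as many as $c$. This is \eqref{count}.
\end{proof}

\end{document}
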